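# Stochastic Synchronization Control of Mixing Hypoelliptic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic controllers usually synchronize a network by feeding back the differences between its units. We study identical uncoupled units that observe only their own states and receive a common Brownian signal through possibly degenerate input channels. Each unit has dimension at least two and satisfies the parabolic Hörmander condition, on a closed manifold or on $\mathbb R^d$ under growth and Lyapunov conditions. We prove that a smooth memoryless noise controller can synchronize the units if and only if a single unit is mixing. Every asymptotic exponential rate is then attainable with one additional Brownian motion, and the generator of a unit is changed only in an arbitrarily small ball. For a unit with one noise source, the generator need not be changed at all. With two or more sources this can fail: we construct a mixing hypoelliptic diffusion for which every smooth SDE with the same generator has a positive Lyapunov exponent. As an application, arbitrarily weak designed noise on one coordinate synchronizes uncoupled Lorenz systems. We give no upper bound on the transient.

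## 1 Introduction

A basic task in the control of complex systems is to make many units follow one trajectory while acting on few variables and spending little energy. Noise is a candidate for this task, since it can stabilize unstable motion (Arnold et al., 1983; Mao, 1994). Zhang, Zhu and Lin (2022) developed this observation into a design method. They learn a function $u$ in
$$dx=f(x)\,dt+[g(x)+u(x)]\,dB_t$$
and estimate its convergence time and energy cost. Their experiments synchronize coupled oscillators and control a network from one pinned node. They do not determine when such controllers exist.

We answer the existence question for synchronization of hypoelliptic units. There is no coupling, no unit measures another, and the noise may enter at a single node. The common noise must therefore contract directions on which it does not act, without access to the error that it is meant to remove.

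Under Assumption 2.1 below (dimension at least two, Hörmander's condition, and compactness or growth and Lyapunov conditions), the contributions are:

- proving that mixing is necessary and sufficient for synchronization by a noise controller, and that it yields every asymptotic rate (Theorem 3.5);
- showing that, with one noise source, the controller can be uniformly small and leave the law of every unit exactly unchanged (Theorem 3.1);
- constructing, for every larger number of sources, a mixing unit that no law-preserving controller synchronizes (Theorem 3.7);
- deducing that deterministic systems satisfying a steering condition, including the Lorenz system, can be synchronized with arbitrarily small control power (Corollary 4.1).

### 1.1 Related Works

**● Synchronization by Common Noise.** Noise-induced synchronization of chaotic systems was studied by Toral et al. (2001) and Zhou and Kurths (2002), among others. Rigorous criteria are due to Baxendale (1991), Newman (2014) and Flandoli et al. (2017), and Liu and Sun (2025) treat degenerate noise. These general criteria concern a given equation and require local stability, typically a negative Lyapunov exponent. That requirement can fail even for a Stuart–Landau oscillator with additive noise (Chemnitz and Engel, 2022). Here local stability is produced by the controller.

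**● Different Realizations of One Markov Process.** Yano and Yasutomi (2010) used the road coloring theorem (Trahtman, 2009) to realize every finite mixing Markov chain by synchronizing random maps. Theorems 3.1 and 3.7 show that the smooth hypoelliptic analogue holds for one noise source and fails for two. Noise that is invisible in the one-point motion but acts on the derivative flow is the *redundant noise* of Elworthy et al. (1999). Engel et al. (2019) use a sine–cosine noise of this type in a model of shear-induced chaos.

**● Methods.** The proofs borrow ideas from corrugation (Kuiper, 1955), Lie saturation (Jurdjevic, 1997), generic jet arguments in control (Coron, 1994), and the subharmonicity method for Lyapunov exponents (Herman, 1983).

## 2 Preliminaries

Let $M$ be $\mathbb R^d$ or a closed connected $d$-dimensional manifold. A *unit* is the Stratonovich equation
$$dx=X_0(x)\,dt+\sum_{i=1}^r X_i(x)\circ dW^i,\qquad g=(X_1,\dots,X_r).\tag{1}$$
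Without control, $W$ is a Brownian motion. We then write $dx=f\,dt+g\,dW$ for the Itô form, $\mathcal L$ for the generator, and $P_t$ for the transition kernel.

**Notations.** A closed manifold is embedded in a Euclidean space, and coefficients are extended with compact support. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. We set $[X,Y]=DY\,X-DX\,Y$ and $\mathrm{ad}_XY=[X,Y]$. Total variation distance takes values in $[0,1]$. Positive constants $c,C$ may change from line to line.

**Assumption 2.1.** We have $d\ge2$, and the fields $X_i$ are smooth. The fields $X_1,\dots,X_r$ and their iterated brackets with $X_0,\dots,X_r$ span every tangent space (the parabolic Hörmander condition). If $M=\mathbb R^d$, then $g$ and $Dg$ are bounded, $Df$ has polynomial growth, and $\mathcal LV\le C-cV$ for a smooth $V\ge1$ that grows faster than every power of $\|x\|$.

The unit is *mixing* if there is a probability measure $\pi$ such that $P_t(x,\cdot)\to\pi$ in total variation for every $x$.

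**Definition 2.2 (Controller).** A controller is a smooth map $Q:M\to\mathbb R^{r\times m}$, with $Q$ and $DQ$ bounded and $QQ^\top=I$ outside a compact set. From an $m$-dimensional Brownian motion $B$ it generates the input of (1) by the Itô integral
$$dW=Q(x)\,dB.$$
It is *law-preserving* if $QQ^\top\equiv I$.

With $Q_j$ denoting the columns of $Q$, the controlled unit has Stratonovich noise fields and drift
$$G_j=gQ_j,\qquad G_0=X_0-\tfrac12\,g\sum_j DQ_j\,G_j.\tag{2}$$
If $Q$ is law-preserving, then $W$ is a Brownian motion by Lévy's theorem, so the law of the whole path $x$ is unchanged. If $Q$ is law-preserving or $g$ is constant, the controlled equation is $dx=f\,dt+gQ\,dB$. Thus only the diffusion term is controlled.

**Definition 2.3 (Synchronization).** Let $x_t,y_t$ be two controlled units driven by the same $B$. The controller *synchronizes* if $\|x_t-y_t\|\to0$ almost surely for every initial pair. It synchronizes *at rate $\Lambda$* if, for every initial pair,
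$$\limsup_{t\to\infty}\frac1t\log\|x_t-y_t\|\le-\Lambda\quad a.s.\tag{3}$$

Either property then holds simultaneously for all pairs in any countable collection of units. Let $\Phi_t$ be the derivative of $x_t$ with respect to $x_0$. For a law-preserving controller of a mixing unit, Kingman's theorem gives the top Lyapunov exponent
$$\lambda(Q)=\lim_{t\to\infty}\tfrac1t\log\|\Phi_t\|\le\mathbb E_\pi\log\|\Phi_1\|\qquad \mathbb P_\pi\text{-a.s.}$$

We use two classical theorems. A *normal* to a closed set $F$ at $z\in F$ is a covector $d\psi(z)$, where $\psi$ is smooth and $\psi|_F$ has a local maximum at $z$.

**Theorem 2.4** (Stroock and Varadhan, 1972; Bony, 1969; see Da Prato and Frankowska, 2004). *Consider a nonexploding Stratonovich SDE with smooth drift $Z_0$ and smooth noise fields $Z_1,\dots,Z_m$. A closed set $F$ is invariant if and only if every normal $\nu$ satisfies $\nu Z_0\le0$ and $\nu Z_j=0$ for $j\ge1$. In that case:*

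- *$F$ is forward invariant for $\dot z=Z_0+\sum_j w_j(t)Z_j$, for all smooth $w$;*
- *$F$ is invariant under the flows of $\pm Z_1,\dots,\pm Z_m$;*
- *its normals annihilate the Lie algebra generated by $Z_1,\dots,Z_m$.*

**Theorem 2.5** (Harris; see Hairer et al., 2011). *Under Assumption 2.1, suppose that for every compact $\mathcal K$ there is $T$ with*
$$\sup_{x,y\in\mathcal K}\|P_T(x,\cdot)-P_T(y,\cdot)\|_{\rm TV}<1.$$
*Then the unit is mixing.*

## 3 Designing Synchronizing Stochastic Controllers

Assumption 2.1 is in force throughout this section.

### 3.1 Law-Preserving Controller for One Noise Source

**Theorem 3.1.** *Let the unit be mixing. Suppose that $r=1$ or, more generally, that $X_2,\dots,X_r$ vanish on an open set meeting $\operatorname{supp}\pi$. For all $\Lambda,\varepsilon>0$ there is a law-preserving controller with $m=r+1$ that synchronizes at rate $\Lambda$ and satisfies*
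$$\lambda(Q)<-\Lambda,\qquad \sup_x\|Q(x)-[I,0]\|\le\varepsilon.$$

**Control Function.** For a smooth $p:M\to\mathbb R^r$ with $\sup\|p\|<1$ and $Dp$ bounded, set
$$Q_p=[S(p),\,p],\qquad S(p)=(I-pp^\top)^{1/2}.$$
This controller is law-preserving. Write $\Phi^p$ for its derivative flow and $\beta=B^{r+1}$. When $r=1$, it has the form $dW=\cos\vartheta(x)\,dB^1+\sin\vartheta(x)\,d\beta$.

**Virtual Error Feedback.** A small $p$ can have a large derivative. The equation for an infinitesimal error $v$ then contains the term $g\,Dp\,v\,d\beta$. This is a noise feedback of the error, although no unit measures the error. We first design such a term freely. For a smooth compactly supported one-form $\ell$, let $\Phi^\ell$ solve
$$d\Phi=Df\,\Phi\,dt+\sum_{i=1}^rDX_i\,\Phi\,dB^i+X_1\,\ell\,\Phi\,d\beta,\qquad \Phi_0=\mathrm{id}_{T_{x_0}M},\tag{4}$$
along the uncontrolled unit driven by $B^1,\dots,B^r$.

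**Proposition 3.2.** *Under the hypotheses of Theorem 3.1, $\inf_\ell\mathbb E_\pi\log\|\Phi_1^\ell\|=-\infty$, where $\ell$ ranges over smooth one-forms compactly supported in a chart.*

This is the main step (Appendices A.2 and A.3). A short sequence of noise pulses removes the error, one bracket direction at a time. A memoryless controller cannot keep time. However, a local coordinate that receives no noise moves monotonically, and it serves as the clock for the sequence.

**Global Attraction.** Call $p$ *separating* if, at every $(x,y)$ with $x\ne y$, the Lie algebra generated by the fields $(G_j(x),G_j(y))$, $1\le j\le r+1$, spans a space containing $\operatorname{Im}g(x)\times\operatorname{Im}g(y)$.

**Proposition 3.3.** *Let the unit be mixing, and let $\ell$ be compactly supported in a chart. There are separating $p_n$ with $\sup\|p_n\|\to0$ and*
$$\mathbb E_\pi\log\|\Phi_1^{p_n}\|\to\mathbb E_\pi\log\|\Phi_1^\ell\|.$$

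**Proposition 3.4.** *If the unit is mixing, $p$ is separating, and $\mathbb E_\pi\log\|\Phi^p_1\|<-\Lambda<0$, then $Q_p$ synchronizes at rate $\Lambda$.*

These are proved in Appendices A.4 and A.5. Together, the three propositions give Theorem 3.1.

The additional Brownian motion cannot be omitted in general. If $m=r=1$, a law-preserving controller equals $\pm1$. For the mixing unit $dx_1=dW$, $dx_2=\sin x_1\,dt$ on the torus, the difference of the first coordinates is then constant.

### 3.2 Controller for Arbitrarily Many Noise Sources

**Theorem 3.5.** *The following are equivalent.*

1. *The unit is mixing.*
2. *Some controller synchronizes.*
3. *For every $\Lambda>0$, some controller with $m=r+1$ synchronizes at rate $\Lambda$.*

*In that case, let $O$ be any open set meeting $\operatorname{supp}\pi$. The controller in item 3 can be chosen with $QQ^\top\le I$ everywhere and $QQ^\top=I$ outside $O$, and so that the controlled unit is mixing, with a stationary law that has the same support as $\pi$.*

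The synchronized motion therefore still explores all of $\operatorname{supp}\pi$. The idea is to switch off all but one combination of the noise sources in a small ball.

**Proposition 3.6.** *Let the unit be mixing and let $O$ be as above. There is a controller $R$ with $m=r$, $RR^\top\le I$, and $R=I$ outside $O$, such that the resulting unit (2) has these properties:*

- *it satisfies Assumption 2.1 and is mixing, with the same stationary support;*
- *its noise fields $G_2,\dots,G_r$ vanish on a ball in that support.*

Both results are proved in Appendix A.6.

### 3.3 Chaos That Is Determined by the Law

With several sources, the change of generator in Theorem 3.5 cannot always be avoided.

**Theorem 3.7.** *For every $r\ge2$ there is a mixing real-analytic unit with $r$ noise sources, on a closed manifold of dimension $13+r$ and satisfying Assumption 2.1, for which*
$$\inf\{\lambda(Q):Q\text{ law-preserving},\ m\text{ arbitrary}\}>0.$$
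*No law-preserving controller synchronizes this unit.*

The proof is in Appendix A.7. The noise fields of this unit are pointwise independent, so every smooth SDE with the same generator arises from a law-preserving $Q$. All these equations are chaotic. Yet, by Theorem 3.5, reducing the noise in an arbitrarily small ball makes every synchronization rate available.

## 4 Convergence Time and Energy Cost

For a deterministic system, the noise intensity is itself a design parameter. As in Zhang et al. (2022), the energy spent by a unit up to time $T$ is $\mathbb E\int_0^T\|u(x_t)\|^2dt$.

**Corollary 4.1.** *Let $f$ be smooth on $\mathbb R^d$, $d\ge2$, with $Df$ of polynomial growth and $\langle x-x_c,f(x)\rangle\le C-c\|x\|^2$ for some $x_c$. Let $G$ be a constant $d\times r$ matrix such that $(f,G)$ satisfies the parabolic Hörmander condition. Suppose there is a point $x_*$ to which every solution of $\dot x=f(x)+Gw(t)$ can be made to converge by a smooth input $w$.*

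*Then, for all $\sigma,\Lambda>0$, there is a smooth $u:\mathbb R^d\to\mathbb R^{d\times(r+1)}$, with columns in $\operatorname{Im}G$ and $\|u\|\le\sigma$, such that*
$$dx=f(x)\,dt+u(x)\,dB$$
*satisfies (3) for every initial pair. The energy cost up to time $T$ is at most $\sigma^2T$.*

The proof is in Appendix A.6. There is thus no trade-off between control power and asymptotic rate.

The transient, however, cannot be made arbitrarily short. For a law-preserving controller and any 1-Lipschitz $\psi:M\to[0,1]$,
$$\mathbb E\big[\|x_t-y_t\|\wedge1\big]\ge|P_t\psi(x_0)-P_t\psi(y_0)|.$$
The units cannot agree before their laws do.

## 5 Example: Lorenz System

Consider
$$f(x)=\big(10(x_2-x_1),\ x_1(28-x_3)-x_2,\ x_1x_2-\tfrac83x_3\big),\qquad G=e_1.$$
Dissipativity holds with $x_c=(0,0,38)$. Steering $x_1$ to zero and holding it there drives the state to the origin.

To check Hörmander's condition, work modulo $\partial_1$. Put $Y=[\partial_1,f]=(0,28-x_3,x_2)$ and $Z=[f,Y]$. Direct calculation gives
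$$4Z+[Y,[Y,Z]]=224\,\partial_2,\qquad[\partial_2,Y]=\partial_3.$$
The proof of Corollary 4.1 shows that $dx=f\,dt+\sigma e_1dW$ is mixing. By Theorem 3.1, for all $\sigma,\Lambda>0$ there is a smooth phase $\vartheta$ such that uncoupled copies of
$$dx=f(x)\,dt+\sigma e_1\big(\cos\vartheta(x)\,dB^1+\sin\vartheta(x)\,dB^2\big)$$
synchronize at rate $\Lambda$. Each copy has exactly the law of the Lorenz system with additive noise of intensity $\sigma$ in its first coordinate.

## 6 Conclusion and Future Works

Under Assumption 2.1, failure of mixing is the only obstruction to synchronizing uncoupled units by designed noise. Exact preservation of the law is always possible for a mixing unit with one noise source, and can be impossible with two.

These are existence results. The controllers oscillate rapidly, and the proofs assume identical units and exact Itô integration. Directions for further work include (i) bounds on the transient and on $DQ$, (ii) robustness to mismatch and sampling, (iii) a characterization of the units with $r\ge2$ that admit law-preserving synchronization, and (iv) learning $p$ with the loss $\mathbb E_\pi\log\|\Phi_1^p\|$.

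## A Appendix

### A.1 Standard Facts and a Mixing Criterion

By Assumption 2.1, controlled and uncontrolled solutions are global and have tight laws. Stationary laws have moments of all orders. The transition kernels and stationary laws of (1) have smooth densities, the former jointly in both space variables (Ichihara and Kunita, 1974). By Scheffé's lemma, $x\mapsto P_t(x,\cdot)$ is continuous in total variation for $t>0$.

Consider a linear SDE along $x_t$ whose drift matrix has polynomial growth in $x_t$ and whose noise matrices are bounded. Itô's formula gives
$$\big|\log\|\Phi_t\|-\log\|\Phi_0\|-\mathcal N_t\big|\le\int_0^t\Gamma(x_s)\,ds,\qquad d\langle\mathcal N\rangle_t\le C\,dt.\tag{5}$$
Here $\mathcal N$ is a martingale and $\Gamma(x)=C(1+\|x\|^C)$. The same estimate holds for the inverse fundamental matrix.

Call a closed set $F\subset M\times M$ *pair-invariant* if it is invariant for two uncontrolled units driven by independent Brownian motions. By Theorem 2.4, this means that every normal $(\xi,\zeta)$ at $(x,y)\in F$ satisfies
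$$\xi g(x)=\zeta g(y)=0,\qquad \xi X_0(x)+\zeta X_0(y)\le0.\tag{6}$$

**Lemma A.1.** *The unit is mixing if and only if every nonempty pair-invariant set meets the diagonal. In that case, $\operatorname{supp}\pi\times\operatorname{supp}\pi$ is the smallest such set.*

*Proof.* If the unit is mixing, the law of the independent pair converges to $\pi\otimes\pi$. Every nonempty pair-invariant set therefore contains the support of this measure, which is itself invariant.

Conversely, let $F$ consist of the pairs with $P_t(x,\cdot)\perp P_t(y,\cdot)$ for all $t>0$. This set is closed and misses the diagonal. If a Borel set separates $P_{t+s}(x,\cdot)$ from $P_{t+s}(y,\cdot)$, it almost surely separates $P_s(x_t,\cdot)$ from $P_s(y_t,\cdot)$. Hence $F$ is pair-invariant, and so it is empty.

The distance between $P_t(x,\cdot)$ and $P_t(y,\cdot)$ is continuous in $(x,y)$ and nonincreasing in $t$. Compactness now gives the hypothesis of Theorem 2.5. ∎

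### A.2 Removing a Linear Error by Noise Pulses

Let $B,\beta$ be independent scalar Brownian motions in a filtration $(\mathcal F_s)$. Consider
$$dv=A_sv\,ds+C_sv\,dB+e_1\,k(s)v\,d\beta,\qquad v\in\mathbb R^d.\tag{7}$$
Here $k$ is a deterministic row vector, and $A,C$ are progressively measurable with norms at most $K\ge1$. Put $\mathcal E_j=\operatorname{span}(e_1,\dots,e_j)$. For each $1\le j<d$, assume that one of the following holds for all $s$, with a fixed index $i\le j$ and a process $c_s\in[1/K,K]$:

- **(N)** $C_se_i\in c_se_{j+1}+\mathcal E_j$.
- **(D)** $C_s\mathcal E_j\subset\mathcal E_j$ and $A_se_i\in c_se_{j+1}+\mathcal E_j$.

All estimates in this subsection are conditional on the past at the start of the time interval concerned. They are uniform over $A,C$ with the given $K$, indices and alternatives.

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$. A *pulse* on $[s_0,s_0+h]$ is
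$$k(s)=h^{-1/2}\psi\big((s-s_0)/h\big)\,q,\qquad qe_1=1,\quad h\|q\|^4\le1.$$
Replace the first coordinate of $v$ by $qv$. This change of variables and its inverse have norm $O(\|q\|)$. The feedback matrix becomes $h^{-1/2}\psi\,e_1e_1^\top$, and the other coefficients become $O(\|q\|^2)$. Itô's isometry and Gronwall's inequality give two facts.

- **(P1)** The propagator between any two stopping times within a pulse has $L^2$ norm $O(\|q\|^2)$. This remains true if $k$ is multiplied by an adapted factor in $[0,1]$.
- **(P2)** The propagator of a complete pulse is $I+(\eta-1)e_1q+O_{L^2}(\|q\|^4\sqrt h)$, where $\eta=e^{Z-1/2}$ and $Z$ is standard normal.

A *program* is a family of functions $k$, indexed by small $\epsilon>0$, each defined on some interval $[0,\delta]$. Each consists of at most $|\log\epsilon|^{C}$ disjoint pulses with $\|q\|\le\epsilon^{-C}$. The constant $C$ may depend on the program but not on $\epsilon$.

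**Lemma A.2.** *For every $N$ there is a program of duration $\delta\le\epsilon^N$ whose propagator $\Psi$ satisfies $\mathbb P(\|\Psi\|>\epsilon^N\mid\mathcal F_0)\le\epsilon^N$ for small $\epsilon$.*

*Proof.* Call a family of deterministic matrices $\Pi=\Pi_\epsilon$ *realizable* if the assertion holds, for every $N$, with $\Psi-\Pi$ in place of $\Psi$. We prove the following by induction on $j$:

> Every family of projections with kernel $\mathcal E_j$ and norm bounded by a power of $1/\epsilon$ is realizable.

For $j=0$ the projection is $I$, and the empty program works. The case $j=d$ is the lemma.

Let $\Pi$ have kernel $\mathcal E_{j+1}$. Set
$$e=e_{j+1},\qquad q=e^\top(I-\Pi),\qquad \Pi'=\Pi+eq.$$
Then $qe=1$, $q\Pi=0$ and $q\mathcal E_j=0$. Hence $\Pi'$ is a projection with kernel $\mathcal E_j$ that fixes $e$, and
$$(\Pi+\eta eq)(\Pi+\eta'eq)=\Pi+\eta\eta'eq.\tag{8}$$

*Step 1: one cycle.* For any $N'$ we construct a program of duration at most $\epsilon^{N'}$ with the following property. Outside an event of probability $\epsilon^{N'}$, its propagator is within $\epsilon^{N'}$ of $\Pi+\eta eq$, where
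$$\mathbb E|\eta|^{1/2}\le\theta<1\tag{9}$$
and $\theta$ depends only on $K$.

For $j=0$, use one pulse with $h$ a high power of $\epsilon$. Then (P2) applies, and $\mathbb E\eta^{1/2}=e^{-1/8}$.

For $j\ge1$ and any scalar $\mu$, the matrix $\Pi'+\mu e_iq$ is also a projection with kernel $\mathcal E_j$. Realize it, wait for a time $h$ with $k=0$, and then realize $\Pi'$. The propagator $J$ of the wait is $I+O_{L^2}(\sqrt h)$.

In case (N),
$$Je_i=\Big(\int c_s\,dB\Big)e+O_{L^2}(h)\pmod{\mathcal E_j},$$
where the integral is over the wait. Take $\mu=\gamma h^{-1/2}$ and $\eta=1+\gamma Z$, with $Z=h^{-1/2}\int c_s\,dB$. We have $\mathbb EZ=0$, $\mathbb EZ^2\ge K^{-2}$ and $\mathbb E|Z|^3\le CK^3$. For all real $t$,
$$|1+t|^{1/2}\le1+t/2-t^2/8+C|t|^3.$$
This gives (9) for a small fixed $\gamma$.

In case (D), the class $\bar v$ of $v$ modulo $\mathcal E_j$ satisfies $d\bar v=\overline{A_sv}\,ds+\bar C_s\bar v\,dB$. Starting from $v=e_i$, we have $\overline{A_sv}=c_s\bar e+O_{L^2}(\sqrt h)$ and $\bar v=O_{L^2}(h)$. Hence
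$$Je_i=\Big(\int c_s\,ds\Big)e+O_{L^2}(h^{3/2})\pmod{\mathcal E_j}.$$
Take $\mu=-1/(Kh)$ and $\eta=1+\mu\int c_s\,ds$. Then $0\le\eta\le1-K^{-2}$, which gives (9).

In both cases,
$$\Pi'J(\Pi'+\mu e_iq)=\Pi+\eta eq+O_{L^2}\big((1+\|\Pi\|)^2\sqrt h\big).$$
Choose $h$ to be a high power of $\epsilon$. Both projections then have polynomially bounded norm, so the induction hypothesis realizes them to any polynomial accuracy. Chebyshev's inequality completes the step.

*Step 2: repetition.* Run $n=\lceil C_N|\log\epsilon|\rceil$ cycles, with multipliers $\eta_1,\dots,\eta_n$. If $C_N$ is large, (9) and Markov's inequality give
$$|\eta_1\cdots\eta_n|\,\|q\|\le\epsilon^{N+1}$$
outside an event of probability $\epsilon^{N+1}$. Likewise, outside an event of probability $n^2\epsilon^{N+1}$, every product of consecutive multipliers is at most $\epsilon^{-2N-2}$ in modulus. By (8), every product of consecutive matrices $\Pi+\eta_aeq$ then has norm at most $\epsilon^{-N_1}$, where $N_1$ does not depend on $N'$.

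Expand the product of the actual propagators in their errors. Outside a further event of probability $n\epsilon^{N'}$, it differs from $\Pi+\eta_1\cdots\eta_neq$ by at most
$$\epsilon^{-N_1}\big[(1+\epsilon^{N'-N_1})^n-1\big].$$
Take $N'=N+2N_1+1$. The total error, failure probability and duration are then at most $\epsilon^N$ for small $\epsilon$. The number of pulses is still bounded by a power of $|\log\epsilon|$. ∎

### A.3 Proof of Proposition 3.2

Work in an open set on which the density of $\pi$ is positive and $X_2=\dots=X_r=0$. We shrink it finitely many times.

**Step 1: a frame.** By Hörmander's condition we may assume $Y_1:=X_1\ne0$. Suppose that pointwise independent fields $Y_1,\dots,Y_j$ have been chosen, with $j<d$.

- If some $[Y_i,X_1]$ leaves their span at some point, take it as $Y_{j+1}$ and shrink around that point.
- Otherwise, some $[Y_i,X_0]$ leaves their span somewhere, since the span would otherwise contain all Hörmander brackets. Take it as $Y_{j+1}$ and shrink.

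This gives a frame $Y=(Y_1,\dots,Y_d)$. For $b=0,1$, let column $a$ of the matrix $H_b$ list the frame coordinates of $[Y_a,X_b]$. In this frame, the uncontrolled variational equation is $dv=H_0v\,dt+H_1v\circ dB^1$. Its Itô drift matrix is
$$\widehat H=H_0+\tfrac12\big(H_1^2+X_1H_1\big),$$
where $X_1$ differentiates the entries of $H_1$.

In the first alternative, $H_1e_i=e_{j+1}$. In the second, $H_1$ preserves $\mathcal E_j$ at every point. So do $H_1^2$ and $X_1H_1$, and therefore $\widehat He_i\in e_{j+1}+\mathcal E_j$.

**Step 2: a clock.** Choose coordinates with $X_1=\partial_1$, and let $\phi$ be the second coordinate. If $X_0\phi$ vanished identically, all brackets would annihilate $\phi$, contradicting Hörmander's condition. After shrinking and possibly changing sign,
$$X_1\phi=0,\qquad \alpha:=X_0\phi\in[1/K,K].$$
Rescale the chart so that all of this holds near the closure of $U_3$, where $U_a$ is the coordinate ball of radius $a$. Inside $U_3$ we have $d\phi(x_t)=\alpha(x_t)\,dt$.

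With positive probability, the stationary process stays in $U_1$ for a short initial interval, during which $\phi$ strictly increases. So some fixed level of $\phi$ is crossed inside $U_1$, at a time in $(0,1)$, with probability $p_0>0$. Add a constant to $\phi$ so that this level is $0$.

Using $s=\phi(x_t)$ as time gives the coefficients $A=\widehat H/\alpha$ and $C=H_1/\sqrt\alpha$. These satisfy (N) or (D) for each $j$, after increasing $K$. Take the program $k$ of Lemma A.2 with $N=4$, extend it by zero outside $[0,\delta]$, and define
$$\ell(x)=\chi(x)\sqrt{\alpha(x)}\;k(\phi(x))\,Y(x)^{-1}.$$
Here $\chi$ is smooth with values in $[0,1]$, equals $1$ on $U_\rho$, and is supported in $U_{\rho+\epsilon}$. The radius $\rho\in(5/4,7/4)$ is chosen in Step 4. During a passage from $\phi=0$ to $\phi=\delta$ inside $U_\rho$, equation (4) becomes exactly (7).

**Step 3: a bound for all paths.** A *visit* begins when the process is in $\overline{U_2}$ and ends when it next leaves $U_3$. For some $t_0>0$, each visit lasts at least $t_0$ with conditional probability at least $1/2$. The number $\nu$ of visits beginning in $[0,1]$ therefore has an exponential tail.

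Let $J_{s,t}$ be the propagator of (4) with $\ell=0$, and put
$$\Theta=\sup_{0\le s\le t\le1}\log^+\|J_{s,t}\|.$$
By (5), $\Theta$ has moments of all orders. Neither $\nu$ nor $\Theta$ depends on $\epsilon$.

Let $n_\epsilon$ be the number of pulses. Since $\phi$ increases during a visit, each pulse is met in at most one time interval per visit. By (P1), the $\log^+$ of the norm of the propagator on such an interval has conditional $L^2$ norm $O(|\log\epsilon|)$. The remaining times form at most $\nu n_\epsilon+1$ intervals without feedback. Minkowski's inequality and $\sum_a\mathbb P(\nu\ge a)^{1/2}<\infty$ give
$$\big\|\log^+\|\Phi_1^\ell\|\big\|_{L^2}\le|\log\epsilon|^{C}.\tag{10}$$

**Step 4: a good event.** We exclude four events, each of probability $O(\epsilon)$.

1. Within $[0,1]$, the path has oscillation greater than $\epsilon$ on some interval of length $2K\delta$ during which it meets $\overline{U_2}$. Since $\delta\le\epsilon^4$, high moments of increments and a union bound give the estimate.
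2. One of $x_0,x_1$ lies in $U_3\cap\{0\le\phi\le\delta\}$. Here we use the local boundedness of the stationary density.
3. During $[0,1]$, level $0$ is crossed at a point whose coordinate norm lies in $[\rho-2\epsilon,\rho+2\epsilon]$. There are at most $\nu$ crossings in $U_2$, and at least $c/\epsilon$ disjoint such annuli are available. Choose $\rho$ so that the expected number of crossings in its annulus is $O(\epsilon)$.
4. A complete passage inside $U_\rho$, starting in $[0,1]$, has a propagator of frame norm greater than $\epsilon^4$. Apply Lemma A.2 at the crossing time of each visit, freezing the coefficients on exit from $U_\rho$. The probability is at most $\epsilon^4\mathbb E\nu$.

Suppose that none of these events occurs and that $x_t\in U_{\rho+\epsilon}\cap\{0\le\phi\le\delta\}$ for some $t\in[0,1]$. By items 1 and 2, $t$ belongs to a complete passage within $[0,1]$. By items 1 and 3, this passage stays in $U_\rho$. By item 4, its propagator has norm at most $C\epsilon^4$. Consequently,
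$$\log\|\Phi_1^\ell\|\le(\nu+1)\Theta+\#\{\text{passages}\}\cdot\log(C\epsilon^4).$$
There is at least one passage whenever level $0$ is crossed inside $U_1$. On the excluded events, use (10) and the Cauchy–Schwarz inequality. Altogether,
$$\mathbb E_\pi\log\|\Phi_1^\ell\|\le C+(p_0-C\epsilon)\log(C\epsilon^4)+C\sqrt\epsilon\,|\log\epsilon|^C\longrightarrow-\infty.\qquad∎$$

### A.4 Proof of Proposition 3.3

**Step 1: separating functions are dense.** Give the smooth functions $p$ with bounded $p,Dp$ the Fréchet topology defined by the global $C^1$ norm and the local $C^k$ norms. We show that separating functions are residual in the open set $\{\sup\|p\|<\delta_r\}$, for a small $\delta_r$ depending only on $r$.

By symmetry, it suffices to exclude annihilating covectors $(\xi,\zeta)$ at $(x,y)$ with $x\ne y$ and $a:=\xi g(x)\ne0$. These quadruples form a manifold of dimension $4d$. Cover it by countably many compact pieces, each having a neighborhood on which:

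- $x$ lies in a coordinate ball and $y$ lies outside a larger concentric ball;
- $|a_j|\ge\|a\|/(2\sqrt r)$ for one fixed $j\le r$.

On such a piece put $G=gS(p)e_j$, $Z=gp$ and $Z_k=\mathrm{ad}_G^kZ$. It suffices to exclude common zeros of
$$F_k=\xi Z_k(x)+\zeta Z_k(y),\qquad1\le k\le4d+1.$$
Having no common zero on the piece is an open condition on $p$.

For density, perturb $p$ by $\chi P$. Here $P$ is a small polynomial map of degree at most $4d+1$, and $\chi$ equals $1$ near the smaller ball and is supported in the larger one. By induction,
$$Z_k=D^kZ(G,\dots,G)-D^kG(G,\dots,G,Z)+\text{terms with derivatives of order}<k.$$
Vary $P$ in the direction $x'\mapsto e_j\big(\xi(x'-x)\big)^k/k!$. This leaves $F_1,\dots,F_{k-1}$ unchanged and changes $F_k$ at the rate
$$(aSe_j)^{k-1}\Big[(aSe_j)\,a_j-(ap)\big(a\,\partial_{p_j}S\,e_j\big)\Big].$$
Both factors are nonzero if $\delta_r$ is small, since $S(0)=I$.

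Thus $(F_k)_k$ is a submersion in $P$. Its zero set, in the variables $(P,x,y,\xi,\zeta)$, has dimension one less than the space of polynomials. The projection of this set to that space has measure zero, which proves density. Baire's theorem completes the step.

**Step 2: corrugation.** In the chart, cover $\operatorname{supp}\ell$ by grid cubes of side $1/n$. For the cube with center $c$, choose a smooth cutoff $\chi_c$ with values in $[0,1]$, supported in its interior and equal to $1$ on all but a fraction $1/n$ of it. Set
$$\vartheta_n(x)=\frac{\sqrt2}{\omega_n}\sum_c\chi_c(x)\sin\big(\omega_n\ell(c)(x-c)\big).$$
If $\omega_n$ grows fast enough, then $\vartheta_n\to0$ uniformly and $d\vartheta_n$ is uniformly bounded. Moreover, by the Riemann–Lebesgue lemma, the average of $d\vartheta_n\otimes d\vartheta_n$ on each cube is $\ell(c)\otimes\ell(c)+O(1/n)$. Hence
$$d\vartheta_n\otimes d\vartheta_n\rightharpoonup\ell\otimes\ell\quad\text{weak-* in }L^\infty.\tag{11}$$
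For large $n$, choose a separating $p_n$ within $C^1$ distance $1/n$ of $\vartheta_ne_1$.

**Step 3: convergence.** Since $DS(0)=0$, the noise fields of $Q_{p_n}$ satisfy, uniformly,
$$G_i\to X_i,\quad DG_i\to DX_i\quad(i\le r),\qquad G_{r+1}\to0,\quad DG_{r+1}-X_1\,d\vartheta_n\to0.$$
Start $x^n$ from $\pi$. Its path law does not depend on $n$. The processes $(x^n,\Phi^{p_n})$ are tight on $[0,1]$, by (5) and the local bounds on their coefficients.

Apply their generators to a smooth compactly supported test function. The result differs from the corresponding expression for (4) by a uniform $o(1)$ and finitely many terms $b(x,\Phi)\varphi_n(x)$. Here $b$ is continuous with compact support, and $\varphi_n$ is bounded and tends weak-* to zero, by (11).

For $u\ne u'$, the pair $(x^n_u,x^n_{u'})$ has a density independent of $n$. Since $\varphi_n\otimes\varphi_n\rightharpoonup0$, dominated convergence gives
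$$\mathbb E\Big(\int_s^t\varphi_n(x_u^n)\,du\Big)^2\to0.$$
Freeze $b(x_u^n,\Phi_u^{p_n})$ on a fine time partition. By tightness, the resulting error is small in $L^1$, uniformly in $n$. It follows that $\int_s^tb\,\varphi_n\,du\to0$ in $L^1$.

Every limit point therefore solves the martingale problem for (1) and (4), which has a unique solution. Finally, $\Phi_1^\ell\ne0$, and (5) bounds $\log\|\Phi_1^{p_n}\|$ in $L^2$ uniformly in $n$. Hence the expectations converge. ∎

### A.5 Proof of Proposition 3.4

Let $\mathcal S$ be the event in (3), and put $h(x,y)=\mathbb P_{x,y}(\mathcal S)$. Fix $x_*\in\operatorname{supp}\pi$.

**Step 1: $h\ge1/2$ near $(x_*,x_*)$.** On the diagonal, $h=1$. Distinct solutions never meet, so off the diagonal we may define $D_t=\log\|x_t-y_t\|$, stopped when the distance reaches $1$. As in (5),
$$D_t-D_s\le\int_s^t\Gamma(x_u)\,du+\mathcal N_t-\mathcal N_s,\qquad d\langle\mathcal N\rangle_t\le C\,dt.$$
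Let $[\cdot]_L$ denote truncation to $[-L,L]$, and set
$$I_j=\int_j^{j+1}\Gamma(x_u)\,du,\qquad \mathcal N_j^*=\sup_{j\le t\le j+1}|\mathcal N_t-\mathcal N_j|,$$
$$Z_j=[D_{j+1}-D_j]_L+(\mathcal N_j^*-L/2)^+,\qquad w(x)=\mathbb E_x\big[\log\|\Phi_1^p\|\big]_L.$$
Then $D_{j+1}-D_j\le Z_j+(I_j-L/2)^+$.

Write $\mathbb E_\pi\log\|\Phi_1^p\|=-\Lambda-4\tau$, with $\tau>0$. Choose $L$ so large that
$$\pi(w)+\mathbb E_\pi(I_0-L/2)^+\le-\Lambda-3\tau,\qquad\mathbb E\big[(\mathcal N_j^*-L/2)^+\mid\mathcal F_j\big]\le\tau.$$
Choose a compact $\mathcal K$ with $2L\pi(\mathcal K^c)\le\tau$. There is $\rho\in(0,1)$ such that
$$\mathbb E_{x,y}[D_1-D_0]_L\le w(x)+\tau\qquad\text{for }x\in\mathcal K,\ 0<\|x-y\|\le\rho.$$
Indeed, let both initial points converge to one point, with their normalized difference converging to $v$. By localization and differentiability of stochastic flows, $D_1-D_0$ converges in probability to $\log\|\Phi_1^pv\|\le\log\|\Phi_1^p\|$. Compactness and continuity of $w$ give the claim.

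Until the distance reaches $\rho$, we therefore have $D_t-D_0\le a_n+b_n$ for $t\in[n,n+1]$, where
$$a_n=\sum_{j<n}\Big(w(x_j)+2L\mathbf 1_{\mathcal K^c}(x_j)+2\tau+(I_j-L/2)^+\Big)+I_n,$$
$$b_n=\sum_{j<n}\big(Z_j-\mathbb E[Z_j\mid\mathcal F_j]\big)+\mathcal N_n^*.$$

By the ergodic theorem, $\lim a_n/n\le-\Lambda$ almost surely under $\mathbb P_\pi$. This is a shift-invariant event, so mixing gives it probability one from every initial point. Hence there is $L'$ such that, for all $x$ near $x_*$,
$$\mathbb P_x\Big(\sup_n(a_n+\Lambda n/2)\le L'\Big)\ge3/4.$$
The uniformity holds because $I_0$ is continuous in probability in $x$, and the law of the path after time $1$ is continuous in total variation.

The variables $Z_j$ and $\mathcal N_j^*$ have uniformly bounded second moments, so $b_n/n\to0$ almost surely. The Hájek–Rényi and Chebyshev inequalities give, uniformly in the initial pair,
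$$\mathbb P\Big(\sup_n(b_n-\Lambda n/2)>L'\Big)\le C\sum_{n\ge0}(L'+\Lambda n/2)^{-2}\le1/4,$$
after increasing $L'$.

Take a small open neighborhood $U$ of $x_*$, of diameter less than $\rho e^{-2L'}$. From $U\times U$, with probability at least $1/2$, the distance never reaches $\rho$. On that event (3) holds.

**Step 2: every pair can reach $U\times U$.** Let $F$ be the set of initial pairs from which the controlled pair enters $U\times U$ with probability zero. It is closed, since the entrance probability is lower semicontinuous. It is invariant by the Markov property. It misses the diagonal, since the unit is mixing and $\pi(U)>0$.

By Theorem 2.4 and the separating property, every normal $(\xi,\zeta)$ of $F$ satisfies $\xi g(x)=\zeta g(y)=0$. By (2), it then satisfies all of (6). Thus $F$ is pair-invariant, and Lemma A.1 shows that $F$ is empty.

**Step 3: conclusion.** By Steps 1 and 2 and lower semicontinuity of the entrance probability, $h$ has a positive lower bound on every compact set. Lévy's zero–one law gives $h(x_n,y_n)\to\mathbf 1_{\mathcal S}$. Off $\mathcal S$, the pair must therefore eventually leave every compact set. Its laws are tight, so this has probability zero. ∎

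### A.6 Proofs of Proposition 3.6, Theorem 3.5 and Corollary 4.1

**Proof of Proposition 3.6.** Choose a nonempty open $O'\subset O\cap\operatorname{supp}\pi$ on which the distribution $\mathcal D$ spanned by $\operatorname{Lie}(X_1,\dots,X_r)$ has constant rank. After relabeling and shrinking, $X_1\ne0$ on $O'$.

*Step 1: one combination suffices locally.* Consider points $x\in O'$ and germs at $x$ of smooth maps $a$ into $\mathbb R^r$ with $\|a\|<1$, $a_1>0$ and $ga\ne0$. Set
$$X^a=ga,\qquad X_0^a=X_0-\tfrac12g\,Da\,X^a.$$
Let $\mathcal H_a(x)$ be the span at $x$ of $X^a$ and its iterated brackets with $X^a,X_0^a$. Choose $(a,x)$ to maximize $\dim\mathcal H_a(x)$. By lower semicontinuity of rank, $\mathcal H_a$ has constant rank near $x$.

We claim that $\operatorname{Im}g(x')\subset\mathcal H_a(x')$ for all $x'$ near $x$. By induction,
$$\mathrm{ad}_{X^a}^kX_0^a=-\tfrac12g\,D^{k+1}a(X^a,\dots,X^a)+\text{terms involving the }k\text{-jet of }a.$$
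Finitely many brackets span $\mathcal H_a(x')$. For large $k$, changing only the derivative of $a$ of order $k+1$ at $x'$ preserves their values there. Such a change can add any vector of $\operatorname{Im}g(x')$ to the displayed bracket. If the claim failed, this would increase the dimension, contradicting maximality.

Thus $\mathcal H_a$ is an involutive distribution that contains every $X_i$, $i\ge1$. It is invariant under brackets with $X_0^a$, and hence with $X_0$. By Assumption 2.1, it is the whole tangent space near $x$.

*Step 2: the modification.* Take a small closed ball $\mathcal B$ around $x$ on which Step 1 applies and which every orbit of $X^a$ leaves. Choose a smooth $\theta:M\to[0,1]$ with zero set $\mathcal B$, equal to $1$ outside a slightly larger ball. Define
$$R=\theta I+(1-\theta)\,ae_1^\top.$$
This is a convex combination of contractions, so $RR^\top\le I$. Its determinant is $\theta^{r-1}\big(\theta+(1-\theta)a_1\big)$, which is positive off $\mathcal B$.

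Off $\mathcal B$, the new and old noise fields locally generate the same module, and the drifts agree modulo it. On $\mathcal B$, the new drift and noise fields agree to infinite order with $X_0^a,X^a,0,\dots,0$. So Hörmander's condition holds everywhere. The remaining parts of Assumption 2.1 survive a compactly supported modification.

*Step 3: pair-invariant sets are unchanged.* By (2) and (6), a pair-invariant set of the old unit is pair-invariant for the new one. Conversely, let $F$ be pair-invariant for the new unit, with normal $(\xi,\zeta)$ at $(x,y)$.

If $x\notin\mathcal B$, Theorem 2.4 shows that $\xi$ annihilates $\mathcal D_x$. If $x\in\mathcal B$, follow the flow of $(gRe_1,0)$ until the first coordinate is just outside $\mathcal B$. This flow preserves $F$ and carries normals to normals. It also preserves $\mathcal D$ on $O'$, since $gRe_1$ is a section of this involutive distribution. Hence $\xi$ again annihilates $\mathcal D_x$.

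The same argument applies to $\zeta$, so (6) holds for the old unit. Lemma A.1 now gives mixing and equality of the supports. ∎

**Proof of Theorem 3.5.** Assume item 1. Apply Theorem 3.1 to the unit supplied by Proposition 3.6, obtaining $Q_p$. Then $Q=RQ_p$ satisfies item 3 and all the additional assertions. Clearly, item 3 implies item 2.

Assume item 2, and let $F$ be a nonempty pair-invariant set. By (2), (6) and Theorem 2.4, $F$ is invariant for the controlled pair. Start that pair in $F$. By tightness, $x_t$ almost surely has a limit point as $t\to\infty$. Since $\|x_t-y_t\|\to0$ and $F$ is closed, $F$ meets the diagonal. Lemma A.1 gives item 1. ∎

**Proof of Corollary 4.1.** Take $g=\sigma G/\|G\|$. Assumption 2.1 holds with $V=\exp\sqrt{1+\|x-x_c\|^2}$. By Theorem 2.4 and the steering hypothesis, every nonempty pair-invariant set contains $(x_*,x_*)$. The unit is therefore mixing. Apply Theorem 3.5 and set $u=gQ$. Since $QQ^\top\le I$, we have $\|u\|\le\sigma$. ∎

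### A.7 Proof of Theorem 3.7

We give the construction for $r=2$. For larger $r$, append $r-2$ circle coordinates, each driven by its own input. The argument is unchanged.

**The unit.** Let $\Sigma$ be the suspension manifold of the automorphism of $\mathbb T^{12}$ given by six copies of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Let $e^\mu>1$ be the larger eigenvalue. The manifold $\Sigma$ has an analytic divergence-free frame $E_0,\dots,E_{12}$ with
$$[E_0,E_k]=-\mu E_k\quad(1\le k\le6),\qquad[E_0,E_k]=\mu E_k\quad(7\le k\le12),$$
and with $E_1,\dots,E_{12}$ commuting.

Let $\wp$ be the Weierstrass function of $\mathbb T^2=\mathbb C/(\mathbb Z+i\mathbb Z)$. Identifying $\mathbb R^6$ with $\mathbb C^3$, put
$$\mathbf h=(h_1,\dots,h_6)=\frac{\wp}{(1+|\wp|^2)^3}\,(1,\wp,\wp^2).$$
Writing this in terms of $1/\wp$ shows that it is real-analytic at the pole too. The functions $1,h_1,\dots,h_6$ are linearly independent, since $\wp$ is onto the Riemann sphere and the three complex components have distinct nonzero angular frequencies. Choose trigonometric polynomials $h_0\ge1$ and $h_7,\dots,h_{12}$ so that $1,h_0,\dots,h_{12}$ are linearly independent. On $M=\mathbb T^2\times\Sigma$ consider
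$$dz=\sigma(dW^1+i\,dW^2),\qquad \dot y=\sum_{k=0}^{12}h_k(z)E_k(y).$$

**Hörmander's condition and mixing.** Brackets of the drift with the noise fields give $\sum_k\partial^\gamma h_k\,E_k$ for all multi-indices $|\gamma|\ge1$. If a covector $\xi$ annihilates all of them at one point, then $\sum_k\xi_kh_k$ is constant by analyticity, where $\xi_k=\xi E_k$. So all $\xi_k$ vanish, and Hörmander's condition holds. All fields preserve volume, so volume is stationary.

Let $F$ be a nonempty pair-invariant set. It has interior, since transition densities are continuous. Let $F'$ be the closure of its interior. The forward flow of $(X_0,X_0)$ maps $F'$ to a closed subset of $F'$ of the same volume, and hence onto $F'$. So $F'$ is invariant in both time directions under the drift and the noise fields of the independent pair. By Chow's theorem, $F'=M\times M$. Lemma A.1 gives mixing.

**A lower bound for every realization.** Let $Q$ be law-preserving, and start from the stationary law. Then $z_t$ is a scaled Brownian motion on $\mathbb T^2$ and never hits the pole of $\wp$.

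For a tangent solution, let $\zeta$ be its $z$-component, $\tau$ its $E_0$-component, and $\mathbf u\in\mathbb C^3$ its components along $E_1,\dots,E_6$. The controller does not appear in the equation for $y$, so
$$\dot{\mathbf u}=\mu h_0\mathbf u-\mu\tau\,\mathbf h+D\mathbf h\,\zeta.$$
Put $\mathbf n=(\wp^2,-2\wp,1)$. For the complex bilinear product, $\mathbf n$ annihilates $(1,\wp,\wp^2)$ and $(0,1,2\wp)$. It therefore annihilates $\mathbf h$ and $D\mathbf h\,\zeta$. Since $\mathbf n$ is holomorphic away from the pole, $\omega_t=\mathbf n(z_t)\cdot\mathbf u_t$ satisfies
$$d\omega=\mu h_0\,\omega\,dt+(\mathbf n'\cdot\mathbf u)\,dz.$$
Take $\mathbf u_0=(0,0,1)$. Then $\omega_t\exp(-\mu\int_0^th_0\,ds)$ is a conformal local martingale starting at $1$. It never vanishes, and the logarithm of its modulus is a local martingale.

Away from the pole,
$$\Delta\log(1+|\wp|^2)=\frac{4|\wp'|^2}{(1+|\wp|^2)^2}\le C_0,\qquad \|\mathbf n\|\le2(1+|\wp|^2).$$
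Itô's formula therefore gives a continuous local martingale $\mathcal N$ such that
$$\log(2\|\mathbf u_t\|)\ge\log\frac{|\omega_t|}{1+|\wp(z_t)|^2}\ge\mathcal N_t+\big(\mu-\tfrac12C_0\sigma^2\big)t.$$
A continuous local martingale cannot tend to $-\infty$. Hence $\lambda(Q)\ge\mu-C_0\sigma^2/2$. Fixing $\sigma^2=\mu/C_0$ gives $\lambda(Q)\ge\mu/2$ for every law-preserving $Q$.

**Failure of synchronization.** We use the following theorem (Ledrappier and Young, 1988; Blumenthal and Young, 2019). Consider i.i.d. diffeomorphisms of a closed manifold, with integrable $\log^+$ of the $C^2$ norms of the maps and their inverses. Suppose an ergodic stationary law $\pi$ has a continuous density and a positive top exponent. Then the sample measures, obtained by pushing $\pi$ forward from the infinite past, are almost surely SRB measures. In particular, they have no atoms.

The integrability hypothesis holds for the time-one maps of a smooth SDE on a closed manifold (Kifer, 1988). If $Q$ synchronized, then $\mathbb E_{\pi\otimes\pi}\|x_n-y_n\|\to0$, and the sample measures would be point masses. This is a contradiction. ∎
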